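\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\T}{\mathbf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\midr}{\operatorname{mid}}

\begin{document}

\title{\bf Optimal Distances Release with Differential Privacy in Every Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The edge weights of a network can reveal the behavior of its users even when the network itself is public. We study the differentially private release of all pairwise distances in a public tree with private weights. For a tree with $V$ vertices and depth $h$, \citet{FL22} obtained additive error $O(\log^{1.5}V\cdot\log^{1.5}h)/\epsilon$. The optimal error on a path was determined in 2026.

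\medskip
\noindent We determine the optimal error of \emph{each individual tree} up to a universal constant factor, under both pure and approximate privacy, and we attain it in expected polynomial time. Under $\epsilon$-differential privacy the optimal error of a tree $\T$ is $\Theta(\gamma_2(\T)^2+\log V)/\epsilon$, where $\gamma_2(\T)$ is the factorization norm of its root-path matrix. The worst case over trees of depth at most $h$ is $\Theta(\log V\cdot\log(2+h/\log V))/\epsilon$. We also give the tight worst-case bound for $(\epsilon,\delta)$-differential privacy, and show that the failure probability contributes only an additive term.
\end{abstract}

\section{Introduction}

Travel times in a road network and delays in a communication network are computed from the activity of individuals. Differential privacy (DP)~\citep{DMNS06} limits what published statistics of this kind can reveal about any one of them. In the model of \citet{Sea16}, the graph is known, its edge weights are secret, and the task is to publish all pairwise distances with a small maximum additive error.

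For trees with $V$ vertices and fixed $\epsilon$, \citet{Sea16} proved the bound $O(\log^{2.5}V)$. \citet{FL22} brought in the depth $h$. They ran a binary tree mechanism~\citep{DNPR10,CSS11} on each heavy path and obtained $O(\log^{1.5}V\cdot\log^{1.5}h\cdot\log(1/\gamma))$ with failure probability $\gamma$. Standard Laplace tail bounds lower Sealfon's estimate to $O(\log^2V)$. They also show that independent noise on the edges has error $O(\log V)$ when $h=O(\log V)$.

On a path the problem is offline continual counting. \citet{BDL26} and \citet{HL26} recently proved that the binary tree mechanism is optimal there, with error $\Theta(\log^2V)$ under pure DP. The latter paper also finds the dependence on $\delta$. Subtree counts, the transposed workload, are studied by \citet{GKKMW23} and \citet{BBGS24}. Fan and Li's second result, $\tilde O(V^{3/4})$ on grids, has been improved to $V^{1/4+o(1)}$ on all planar graphs~\citep{FLZ26,TE26}, and we do not pursue it here.

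In this paper we settle the problem for trees up to constant factors. Let $0<\epsilon\le1$, $0\le\delta\le e^{-23}\epsilon$ and $0<\gamma\le1/4$, and put
\begin{equation}\label{eq:D}
D=\ln(\epsilon/\delta)-22\in[1,\infty].
\end{equation}
Thus $D=\Theta(\log(\epsilon/\delta))$, and pure DP is the case $D=\infty$. All hidden constants are universal. Our results are as follows.

\begin{itemize}
\item \textbf{Every tree.} We define a parameter $\Lambda_D(\T)$, computable in polynomial time, and prove that the optimal error on the tree $\T$ is
$$\Theta\big(\Lambda_D(\T)+\min\{D,\log(1/\gamma)\}\big)/\epsilon .$$
The algorithm is efficient (Theorem~\ref{thm:upper}), and the lower bound holds for arbitrary algorithms (Theorem~\ref{thm:lower}). For pure DP the parameter has the closed form $\Lambda_\infty(\T)=\Theta(\gamma_2(\T)^2+\log V)$ (Theorem~\ref{thm:gamma}).

\item \textbf{Trees of depth $h$.} Let $g=\log(2+h/\log V)$. Under pure DP, the worst-case optimal error over trees with $V$ vertices and depth at most $h$ is
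$$\Theta\big(g\log V+\log(1/\gamma)\big)/\epsilon .$$
This saves a factor of order at least $\sqrt{\log V\log h}$ over \citet{FL22}, makes the dependence on $\gamma$ additive, and is tight for every $V$ and $h$. For general $\delta$ and constant $\gamma$ the answer is $\Theta\big(\min\{hD,\log V\}\sqrt{g\min\{g,D\}}\big)/\epsilon$ (Theorem~\ref{thm:depth}).
\end{itemize}

The first result is much finer than the second. Take $h=2^{\sqrt{\log V}}$ and pure DP with fixed $\epsilon$. The bound of Fan and Li is $O(\log^{2.25}V)$, and the worst tree has optimal error $\Theta(\log^{1.5}V)$. A tree made of paths of length $h$ joined at the root has optimal error $\Theta(\log V)$.

\medskip
\noindent\textbf{Techniques and their sources.} Like \citet{FL22}, we cut the tree into paths. Each path receives an unbalanced search tree with non-uniform noise scales, fitted to the subtrees hanging from it. We then thin the tails of the noise by two rounds of rejection sampling. The reweighting is in the spirit of the exponential and $K$-norm mechanisms~\citep{MT07,HT10}.

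The local step of our lower bound splits an interval into four parts, compares the midranges of the error on alternate parts, and charges a large difference to the range. This step comes from \citet{BDL26} and \citet{HL26}, who build on the randomized decoder of \citet{GKKMW23}. Their arguments use a balanced hierarchy on a single path. To handle every tree we prove a duality lemma (Lemma~\ref{lem:dual}), which converts the failure of all such attacks, over all hierarchies and scales, into a search tree for our algorithm. It loses only an additive constant per path, so it can be iterated through the tree. Its greedy form is modeled on the partitioning schemes of \citet{Tal05}.

\section{Background: Private Graph Model}

Let $\T=(\mathbf V,\mathbf E)$ be a tree with $V\ge2$ vertices and root $o$. Its depth is the largest number of edges on a path from $o$. We write $\T_u$ for the vertex set of the subtree at $u$. For $z\in\R^{\mathbf E}$, let $X_v(z)$ be the sum of $z$ over the path from $o$ to $v$, and let $\one_e$ be the unit vector of the edge $e$. The symbol $\log$ has base two, $[m]=\{1,\dots,m\}$, and $x_+=\max\{x,0\}$.

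\begin{definition}[Differential privacy in the graph model~\citep{Sea16}]
Weight functions $w,w':\mathbf E\to\R^+$ are neighboring if $\|w-w'\|_1\le1$. An algorithm $\mathbf A$ is $(\epsilon,\delta)$-DP on $\T$ if $\Pr[\mathbf A(w)\in S]\le e^\epsilon\Pr[\mathbf A(w')\in S]+\delta$ for all neighboring $w,w'$ and all measurable $S$.
\end{definition}

\noindent\textbf{Private distance release.} Let $d(u,v)$ be the weight of the path between $u$ and $v$. An algorithm has error $\alpha$ if, for every $w$, with probability at least $1-\gamma$ its estimates satisfy $|\hat d(u,v)-d(u,v)|\le\alpha$ for all $u,v$. Let $\err(\T)$ be the infimum of $\alpha$ over $(\epsilon,\delta)$-DP algorithms. The parameters $\epsilon,\delta,\gamma,D$ are always as in~\eqref{eq:D} and the line before it. Our lower bounds use only neighbors that differ on one edge. Running times assume real arithmetic and exact sampling.

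\medskip
\noindent\textbf{Technical tools.} We use basic composition and group privacy~\citep{DR14}. We also use the fact that an inequality $\Pr[Y\in S]\le e^a\Pr[Y'\in S]+b$ for all $S$ implies $\Ex f(Y)\le e^a\Ex f(Y')+bM$ for every measurable $f$ with values in $[0,M]$.

\begin{definition}[Stable noise]
A random vector $Z$ is $(a,b)$-stable if $\Pr[Z+s\in S]\le e^{a\|s\|_1}\Pr[Z\in S]+b\|s\|_1$ for all $S$ and all $s$ with $\|s\|_1\le1$.
\end{definition}

If $Z$ is $(\epsilon,\delta)$-stable, then releasing $w+Z$ is $(\epsilon,\delta)$-DP. By basic composition, independent $(a,b)$-stable vectors on disjoint sets of edges together form an $(a,b)$-stable vector.

\begin{lemma}[Reweighting]\label{lem:tilt}
Fix $s$, and suppose that $\Pr[Z+s\in S]\le e^a\Pr[Z\in S]+b$ for all $S$. Let $f$ take values in $[0,1]$, with $\Ex f(Z)\ge1/2$ and $f(z)\le e^{a'}f(z+s)+b'$ for all $z$. Draw copies of $Z$, accept each with probability $f(Z)$, and let $Z'$ be the first accepted copy. Then for all $S$,
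$$\Pr[Z'+s\in S]\le e^{a+a'}\Pr[Z'\in S]+2(b+b').$$
\end{lemma}

\begin{proof}
With $f_S=\min\{1,e^{a'}f\}\cdot1_S$ we have
$$\Ex[f(Z)1_S(Z+s)]\le b'+\Ex f_S(Z+s)\le b'+b+e^{a+a'}\Ex[f(Z)1_S(Z)].$$
Divide by $\Ex f(Z)$.
\end{proof}

\section{Distances Release in Trees}

The parameter $\Lambda_D(\T)$ has two parts. The part $B$ measures branching, and the part $A$ measures the cost of long paths.

\medskip
\noindent\textbf{Branching.} Set $B(u)=0$ if $u$ is a leaf. Otherwise order the children of $u$ so that $B(u_1)\ge B(u_2)\ge\cdots$, call $j$ the \emph{rank} of $u_j$, and set
$$B(u)=\max_j\big(B(u_j)+\min\{D,\ln j\}\big).$$
This is a variant of the Strahler number. Let $B=B(o)$.

\medskip
\noindent\textbf{Paths.} A \emph{decomposition} is a partition of $\mathbf E$ into downward paths. For one such path $Q$, let $e_1,\dots,e_m$ be its edges from top to bottom, and let $v_i$ be the lower end of $e_i$. We call $i\in[m]$ a \emph{position}. A path \emph{hangs at} $i$ if its top vertex is $v_i$. Let $U_i=\T_{v_i}\setminus\T_{v_{i+1}}$ for $i<m$, let $U_m=\T_{v_m}$, and let $U_I=\bigcup_{i\in I}U_i$.

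The walk from $o$ to a vertex $v\neq o$ follows a path $Q_1$ to position $i_1$, then a path $Q_2$ to position $i_2$, and so on. We call $(Q_1,i_1),\dots,(Q_p,i_p)$ the \emph{route} of $v$. Let $H$ be the largest $p$ over all routes.

In the \emph{rank decomposition}, a path that reaches a non-leaf vertex $v_i$ continues to its child of rank one. Every other edge, including each edge at $o$, starts a new path. Let $j(Q)$ be the rank of $v_1$. Every path of a route except possibly the first has $j(Q)\ge2$. Hence, in the rank decomposition,
\begin{equation}\label{eq:B}
\sum_{k}\min\{D,\ln j(Q_k)\}\le B\ \text{ on every route},\qquad H\le1+2B.
\end{equation}

\noindent\textbf{Plans.} For $\sigma>0$ define the privacy charge
$$c(\sigma)=\frac1{\sigma+\sigma^2/D}.$$
The function $c$ is decreasing and convex, and $2\le c(\sigma)/c(2\sigma)\le4$. In a binary search tree, $x\preceq i$ means that $x$ is $i$ or an ancestor of $i$. The root of a search tree has depth $1$.

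\begin{definition}[Plan]
A plan for $Q$ is a binary search tree with node set $[m]$, with a positive integer scale $\sigma_x$ at each node, such that $\sum_{x\preceq i}c(\sigma_x)\le1$ for all $i$. The cost of position $i$ is $\cost(i)=\sum_{x\preceq i}\sigma_x$.
\end{definition}

Given a decomposition, define from the bottom up
\begin{equation}\label{eq:A}
A(Q)=\min_{\text{plans}}\ \max_{i\in[m]}\big(a_i+\cost(i)\big),\qquad a_i=\max\{A(Q'):Q'\text{ hangs at }i\},
\end{equation}
where $a_i=0$ if no path hangs at $i$. Let $A$ be the largest $A(Q)$ among paths with top vertex $o$. With optimal plans, the costs along any route sum to at most $A$. Finally, using the rank decomposition, set
$$\Lambda_D(\T)=A+B .$$

Optimal plans can be found in polynomial time. Giving every node the scale $m$ is always allowed, so $A\le V^2$. For an interval $I$ and an integer $0\le a\le V^2$, let $P(\emptyset,a)=0$ and
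$$P(I,a)=\min_{x\in I,\ 1\le\sigma\le a-a_x}\Big(c(\sigma)+\max\{P(I_{<x},a-\sigma),\,P(I_{>x},a-\sigma)\}\Big),$$
where an empty minimum is $\infty$. Then $A(Q)$ is the least $a$ with $P([m],a)\le1$.

\medskip
\noindent\textbf{Noise on one path.} Fix a plan. For a node $x$, let $l_x$ be the least position in its subtree, and let $q_x(z)=\sum_{i=l_x}^xz_{e_i}$. The map $z\mapsto(q_x(z))_{x\in[m]}$ is triangular and invertible. The edge $e_i$ occurs in $q_x$ only if $x\preceq i$. The intervals $[l_x,x]$ with $x\preceq i$ and $x\le i$ partition $[i]$, so
\begin{equation}\label{eq:prefix}
z_{e_1}+\dots+z_{e_i}=\sum_{x\preceq i,\ x\le i}q_x(z).
\end{equation}

We smooth the scales before using them. Layer $k\ge0$ consists of the nodes of depth $2^k,\dots,2^{k+1}-1$. At the root put $\tau_x=\sigma_x$. For $x$ in layer $k\ge1$, let $\tau_x$ be the mean scale of its $2^{k-1}$ ancestors in layer $k-1$. For a fixed position $i$, the nodes $x\preceq i$ of layer $k$ share one value $\tau^{(k)}$. Summing over the layers down to that of $i$, and using Jensen's inequality for the second bound, we get
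\begin{equation}\label{eq:smooth}
\sum_k2^k\tau^{(k)}\le3\cost(i),\qquad\sum_{x\preceq i}c(\tau_x)\le\sum_k2^kc(\tau^{(k)})\le3 .
\end{equation}

Put $\epsilon_1=\epsilon/29$ and $\kappa=\delta/\epsilon=e^{-D-22}$. The \emph{base noise} of $Q$ is the vector $Z$ whose values $q_x(Z)$ are independent Laplace variables of scale $\tau_x/\epsilon_1$. Define the excess
$$\ex_Q(z)=\max_{i\in[m]}\big(\epsilon_1|z_{e_1}+\dots+z_{e_i}|-36\cost(i)\big)_+ .$$

\begin{lemma}[Base noise]\label{lem:base}
The base noise is $(27\epsilon_1,\epsilon_1\kappa)$-stable, and $\Pr[\ex_Q(Z)=0]\ge1/2$.
\end{lemma}

\begin{proof}
Fix $s$ with $\|s\|_1\le1$. Put $r=\epsilon_1\|s\|_1$ and $u_x=\epsilon_1|q_x(s)|/\tau_x$. Let $\mathcal L$ be the log-likelihood ratio of $Z+s$ against $Z$, evaluated at $Z+s$. It is a sum of independent terms $\mathcal L_x$ with $|\mathcal L_x|\le u_x$ and $\Ex\mathcal L_x=u_x+e^{-u_x}-1\le u_x^2/2$.

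If $\tau_x\le D$ then $1/\tau_x\le2c(\tau_x)$, and otherwise $1/\tau_x^2\le2c(\tau_x)/D$. Also $q_x(s)^2\le\|s\|_1\sum_{i=l_x}^x|s_{e_i}|$. Exchanging the order of summation and using \eqref{eq:smooth} gives
$$\sum_{\tau_x\le D}u_x\le6r,\qquad\sum_{\tau_x>D}u_x^2\le6r^2/D .$$
If $D=\infty$, then $\mathcal L\le6r$ and stability follows. Otherwise the terms with $\tau_x>D$ have total mean at most $3r$, and Hoeffding's inequality gives $\Pr[\mathcal L>(9+y)r]\le e^{-y^2D/12}$ for $y>0$. Therefore
$$\Pr[Z+s\in S]-e^{27r}\Pr[Z\in S]\le\Ex(1-e^{27r-\mathcal L})_+\le\Ex(\mathcal L-27r)_+\le r\int_{18}^\infty e^{-y^2D/12}\,dy\le re^{-27D}\le r\kappa .$$

For the second claim write $q_x(Z)=\tau_x\xi_x/\epsilon_1$, so that $\Ex e^{|\xi_x|/2}=2$. The probability that some node $i$, of depth $d$ say, has $\sum_{x\preceq i}|\xi_x|>6d$ is at most $\sum_{d\ge1}2^{d-1}2^de^{-3d}<1/2$. Outside this event, layer $k$ contributes at most $6\cdot2^{k+1}\tau^{(k)}/\epsilon_1$ in absolute value to \eqref{eq:prefix}. By \eqref{eq:smooth} the total is at most $36\cost(i)/\epsilon_1$.
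\end{proof}

\noindent\textbf{Regions.} Take the rank decomposition with optimal plans. Call a path $Q$ \emph{costly} if $\ln j(Q)>D$. Each costly path starts a new \emph{region}. Any other path joins the region of the path from which it hangs, or the \emph{root region} if its top vertex is $o$. Under pure DP there is only the root region.

For a region $\mathcal G$, write $v\in\mathcal G$ if the route of $v$ ends in a path of $\mathcal G$. For such $v$, let $X_v^{\mathcal G}(z)$ be the part of the sum $X_v(z)$ that lies on edges of $\mathcal G$, and let
$$\beta(v)=\sum_{k:\,Q_k\in\mathcal G}\big(\cost_{Q_k}(i_k)+\min\{D,\ln j(Q_k)\}\big),\qquad
\ex_{\mathcal G}(z)=\max_{v\in\mathcal G}\big(\epsilon_1|X_v^{\mathcal G}(z)|-40\beta(v)\big)_+ .$$

Algorithm~\ref{alg} has two rejection steps. The first gives the excess of each path an exponential tail at a constant rate, however large the scales on that path are. The second does the same for a whole region, and also truncates the tail when $\delta>0$. Neither step looks at the weights.

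\begin{algorithm}[ht]
\caption{Private release of all pairwise distances in a tree.}\label{alg}
\textbf{Input:} tree $\T$, weights $w$, parameters $\epsilon,\delta$.\quad\textbf{Output:} estimates of all distances.
\begin{enumerate}
\item Compute the rank decomposition, optimal plans and the regions.
\item For each region $\mathcal G$, independently:
\begin{enumerate}
\item For each $Q\in\mathcal G$ independently, draw the base noise $Z^Q$ and accept it with probability $e^{-\ex_Q(Z^Q)}$. Redraw until it is accepted.
\item Accept $Z^{\mathcal G}=(Z^Q)_{Q\in\mathcal G}$ with probability $(e^{-\ex_{\mathcal G}(Z^{\mathcal G})}-\kappa)_+$. If it is rejected, return to (a).
\end{enumerate}
\item Let $Z$ be the concatenation of the vectors $Z^{\mathcal G}$. For each pair $u,v$, output the sum of $w+Z$ along the path between $u$ and $v$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Upper bound for every tree]\label{thm:upper}
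Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP on $\T$ and runs in expected polynomial time. With probability at least $1-\gamma$, all released distances have additive error
$$O\big(\Lambda_D(\T)+\min\{D,\log(1/\gamma)\}\big)/\epsilon .$$
\end{theorem}

\begin{proof}
\emph{Acceptance.} By Lemma~\ref{lem:base}, each draw in (a) is accepted with probability at least $1/2$. The accepted vector therefore satisfies $\Ex e^{\ex_Q(Z^Q)}\le2$.

For $v\in\mathcal G$, let $p(v)$ be the number of paths of $\mathcal G$ on its route. The vertex $v$ is specified by choosing a path and then a position, $p(v)$ times. The paths starting at one vertex have distinct ranks, and $\sum_jj^{-4}<1.1$. A costly path can occur only as the first path of its region, where it is the only choice. The cost of a position is at least its depth, so $\sum_ie^{-4\cost(i)}\le\sum_{d\ge1}2^{d-1}e^{-4d}<0.02$. Hence
\begin{equation}\label{eq:kraft}
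\sum_{v\in\mathcal G}2^{p(v)}e^{-4\beta(v)}\le\sum_{p\ge1}(2\cdot1.1\cdot0.02)^p<0.05 .
\end{equation}
After (a), the excesses of the $p(v)$ paths are independent. By Markov's inequality their sum exceeds $4\beta(v)$ with probability at most $2^{p(v)}e^{-4\beta(v)}$. If it does not, then $\epsilon_1|X_v^{\mathcal G}|\le40\beta(v)$. So $\ex_{\mathcal G}=0$ with probability at least $0.95$, and (b) accepts with probability at least $0.95(1-\kappa)\ge1/2$. This also bounds the running time.

\emph{Privacy.} A shift by $s$ changes each excess by at most $r=\epsilon_1\|s\|_1$. By Lemmas~\ref{lem:base} and~\ref{lem:tilt}, the outcome of (a) is $(28\epsilon_1,2\epsilon_1\kappa)$-stable. The acceptance probability $f$ in (b) satisfies
$$f(z)\le e^rf(z+s)+(e^r-1)\kappa\le e^rf(z+s)+2r\kappa .$$
By Lemma~\ref{lem:tilt}, the accepted $Z^{\mathcal G}$ is $(29\epsilon_1,8\epsilon_1\kappa)$-stable. The regions are disjoint and independent, so $Z$ is $(\epsilon,\delta)$-stable.

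\emph{Error.} Every accepted $Z^{\mathcal G}$ has $\ex_{\mathcal G}\le D+22$ surely, and $\Ex e^{\ex_{\mathcal G}}\le2$. With probability at least $1-\gamma$, the root region therefore has excess at most $\min\{D+22,\ln(2/\gamma)\}$. By \eqref{eq:B}, a route meets at most $B/D$ other regions, and their excesses sum to at most $23B$. The values of $\beta$ at the last vertex in each region of a route sum to at most $A+B$. Thus, for all $v$,
$$\epsilon_1|X_v(Z)|\le63\Lambda_D(\T)+\min\{D+22,\ln(2/\gamma)\}.$$
The error of a pair $u,v$ with lowest common ancestor $x$ is $|X_u(Z)+X_v(Z)-2X_x(Z)|\le4\max_{y}|X_y(Z)|$.
\end{proof}

\section{Lower Bound in Trees}

We now show that no algorithm beats Algorithm~\ref{alg} by more than a constant factor on any tree. The general idea is to turn an arbitrary private algorithm into good plans. We first prove a combinatorial lemma that builds a plan from any function on intervals with a certain growth property. We then obtain such a function from the noise of the algorithm.

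\subsection{From growth to plans}

Let $\lambda(\sigma)=\sigma/c(\sigma)=\sigma^2(1+\sigma/D)$. One can read $\lambda$ as a price for privacy, measured in units of error. At the price $\lambda(\sigma)$, the error and the privacy charge of a node of scale $\sigma$ are worth the same.

\begin{lemma}[Duality]\label{lem:dual}
Let $\sigma_0\ge8$ be an integer, $\Sigma=\{\sigma_0,2\sigma_0,4\sigma_0,\dots\}$, and $\alpha,b_1,\dots,b_m\ge0$. Suppose that $W(I,\lambda,t)$ is defined for nonempty intervals $I\subseteq[m]$, $\lambda>0$ and $t\in[0,1]$, and satisfies the following.
\begin{enumerate}
\item[(W1)] $W$ is nondecreasing in $I$ and in $t$, and $W(I,\lambda,t)\ge b_i$ for all $i\in I$.
\item[(W2)] $W$ is concave in $\lambda$.
\item[(W3)] If $\sigma\in\Sigma$, $t\ge2c(\sigma)$, and $I_1<I_2<I_3<I_4$ are disjoint subintervals of $I$, then
$$W(I,\lambda(\sigma),t)\ge\min_kW\big(I_k,\lambda(\sigma),t-2c(\sigma)\big)+40\sigma .$$
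\item[(W4)] $W([m],\lambda,1)\le\alpha+\lambda/2$ for all $\lambda$.
\end{enumerate}
Then there is a plan with $b_i+\cost(i)\le\alpha+2\sigma_0^3$ for all $i$.
\end{lemma}

\begin{proof}
Let $\Pi=\{\lambda(\sigma):\sigma\in\Sigma\}$ and $s_\sigma(\lambda)=|\lambda c(\sigma)-\sigma|$. We build the plan recursively. A call has arguments $(I,a,t,\sigma)$ with $\sigma\in\Sigma$. The nodes already placed above $I$ have total scale at most $\alpha-a$ and total charge at most $1-t$. We maintain the invariant
\begin{equation}\label{eq:inv}
W(I,\lambda,t)\le a+\lambda t-4s_\sigma(\lambda)\qquad\text{for all }\lambda\in\Pi .
\end{equation}
The first call is $([m],\alpha,1,\sigma_0)$. It satisfies \eqref{eq:inv} by (W4), because $4s_{\sigma_0}(\lambda)\le4\lambda c(\sigma_0)\le\lambda/2$ on $\Pi$.

Consider a call and write $c=c(\sigma)$. Since $W\ge0$, letting $\lambda\to\infty$ in \eqref{eq:inv} gives $t\ge4c$. At $\lambda=\lambda(\sigma_0)$ we have $s_\sigma(\lambda)\ge\sigma-\sigma_0$, so for every $i\in I$,
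\begin{equation}\label{eq:left}
b_i+4\sigma\le a+\lambda(\sigma_0)+4\sigma_0\le a+2\sigma_0^3 .
\end{equation}

\emph{Cutting.} Call an interval $J\subseteq I$ \emph{heavy} if $W(J,\lambda(\sigma),t-2c)>W(I,\lambda(\sigma),t)-40\sigma$. Scan $I$ from the left. Whenever the positions read since the last cut first form a heavy interval, cut the position just read. By (W3) there are at most three cuts. The remaining maximal intervals, which we call \emph{gaps}, are not heavy. If there was no cut, cut an arbitrary position; by (W1) the gaps are still not heavy.

Arrange the cut positions in a search tree of depth at most two and give them the scale $\sigma$. The gaps will become its subtrees. A cut position $i$ has total charge at most $1-t+2c\le1$. Its cost is at most $\alpha-a+2\sigma$, so \eqref{eq:left} gives the required bound for $i$.

\emph{The next scale.} For each gap $J$ we make the call $(J,a-2\sigma,t-2c,\sigma')$, with $\sigma'$ still to be chosen. Let
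$$\Gamma(\lambda)=a+\lambda t-W(J,\lambda,t-2c).$$
This function is convex. By (W1) and \eqref{eq:inv} we have $\Gamma\ge4s_\sigma$ on $\Pi$, and $\Gamma(\lambda(\sigma))\ge40\sigma$ because $J$ is not heavy. The invariant for the new call reads
\begin{equation}\label{eq:need}
\Gamma(\lambda)\ge2\sigma+2\lambda c+4s_{\sigma'}(\lambda)\qquad\text{for all }\lambda\in\Pi .
\end{equation}

\emph{Case 1: $\Gamma(\lambda)\ge20\sigma$ for all $\lambda\in\Pi$ with $\lambda\le\lambda(\sigma)$.} Take $\sigma'=2\sigma$. For $\lambda\le\lambda(\sigma)$, the right side of \eqref{eq:need} is at most $2\sigma+2\sigma+8\sigma$. Every other $\lambda\in\Pi$ is at least $\lambda(2\sigma)$, and there
$$4s_\sigma(\lambda)-4s_{2\sigma}(\lambda)=4\sigma+4\lambda\big(c-c(2\sigma)\big)\ge2\sigma+2\lambda c .$$

\emph{Case 2: $\Gamma(\lambda')<20\sigma$ for some $\lambda'\in\Pi$ with $\lambda'<\lambda(\sigma)$.} Then $\sigma>\sigma_0$, and we take $\sigma'=\sigma/2$. The chord of $\Gamma$ over $[\lambda',\lambda(\sigma)]$ has slope at least $20\sigma/\lambda(\sigma)=20c$. By convexity, for $\lambda\ge\lambda(\sigma)$,
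$$\Gamma(\lambda)\ge40\sigma+20c\big(\lambda-\lambda(\sigma)\big)\ge20\lambda c .$$
In this range the right side of \eqref{eq:need} is at most $4\lambda c+4\lambda c(\sigma/2)\le20\lambda c$. Every other $\lambda\in\Pi$ is at most $\lambda(\sigma/2)$, and there
$$4s_\sigma(\lambda)-4s_{\sigma/2}(\lambda)=2\sigma+4\lambda\big(c(\sigma/2)-c\big)\ge2\sigma+2\lambda c .$$

So \eqref{eq:need} holds in both cases. Each call places at least one position, so the recursion ends.
\end{proof}

\subsection{The noise of a private algorithm}

Until the proof of Theorem~\ref{thm:lower} we assume $D<\infty$, and we put $\delta_*=e^{-D-20}$. The first step is a standard averaging reduction to noise that does not depend on the input; compare \citet{BDKT12}.

\begin{lemma}[Additive noise]\label{lem:noise}
Suppose that an $(\epsilon,\delta)$-DP algorithm on $\T$ has error $\alpha$. Then $\epsilon\alpha\ge\min\{D,\ln(1/\gamma)\}/16\ge1/16$. Moreover, there is a random $Z\in\R^{\mathbf E}$ with $\Ex\max_v|X_v(Z)|\le6\epsilon\alpha$ and
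\begin{equation}\label{eq:shift}
\Pr[Z+\one_e\in S]\le e^2\Pr[Z\in S]+\delta_*\qquad\text{for every edge and every }S .
\end{equation}
\end{lemma}

\begin{proof}
Let $k=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. Run the algorithm on $w=k\zeta$, where $\zeta$ is uniform in $\{2,\dots,N+1\}^{\mathbf E}$. Define $Z^0$ by $X_v(Z^0)=(\hat d(o,v)-d(o,v))/k$ for $v\ne o$. Then $Z^0=Y-\zeta$, where $Y$ is a function of the output alone, and $Z^0+\one_e=Y-(\zeta-\one_e)$.

By group privacy, replacing the input $k\zeta$ by $k(\zeta-\one_e)$ costs a factor $e$ and an additive term $e\delta/\epsilon=e^{-D-21}$. The laws of $\zeta$ and $\zeta-\one_e$ are at total variation distance $1/N$. For large $N$ we get
$$\Pr[Z^0+\one_e\in S]\le e\Pr[Z^0\in S]+\delta_*/2 .$$
Also $\max_v|X_v(Z^0)|\le\alpha/k$ with probability at least $1-\gamma$.

Let $\mu=\min\{D,\ln(1/\gamma)\}$ and $s=\max\{1,\lfloor\mu/2\rfloor\}\ge\mu/4$. Suppose that $\alpha/k<s/2$, and let $v$ be a child of $o$. Shifting the edge above $v$ a total of $s$ times gives
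$$3/4\le\Pr\big[|X_v(Z^0)+s|>\alpha/k\big]\le e^s(\gamma+s\delta_*).$$
The right side is at most $e(1/4+\delta_*)$ if $s=1$, and at most $e^{-s}+e^{-20}$ if $s\ge2$. Both are less than $3/4$. Hence $\alpha/k\ge s/2$, which proves the first claim.

Now apply Lemma~\ref{lem:tilt} to $Z^0$ with $f(z)=\exp(-(\max_v|X_v(z)|-\alpha/k)_+)$. The resulting $Z$ satisfies \eqref{eq:shift}. Since $xe^{-x}\le1/2$, we have $\Ex\max_v|X_v(Z)|\le\alpha/k+1\le3\alpha/k\le6\epsilon\alpha$.
\end{proof}

Fix this $Z$. For a nonempty vertex set $U$, define the half-range and the midrange
$$R_U(z)=\tfrac12\Big(\max_{v\in U}X_v(z)-\min_{v\in U}X_v(z)\Big),\qquad\midr_U(z)=\tfrac12\Big(\max_{v\in U}X_v(z)+\min_{v\in U}X_v(z)\Big).$$
Let $\rho(U)=\Ex R_U(Z)$. This is nondecreasing in $U$, and $\rho(\mathbf V)\le6\epsilon\alpha$. A packing argument handles the branching term.

\begin{lemma}[Branching]\label{lem:branch}
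For every vertex $u$ we have $B(u)\le288\,\rho(\T_u)$.
\end{lemma}

\begin{proof}
We use induction from the leaves. Let $j$ attain the maximum in the definition of $B(u)$, and let $\mu=\min\{D,\ln j\}$. The case $j=1$ follows from monotonicity, so let $j\ge2$. Put $M_i=\max_{v\in\T_{u_i}}X_v(Z)$. For $n\le j$ put $\Delta_n=\max_{i\le n}M_i-\frac1n\sum_{i\le n}M_i$. The minimum over $\T_u$ is at most the average of the minima over $\T_{u_1},\dots,\T_{u_n}$. Therefore
$$\rho(\T_u)\ge\frac1n\sum_{i\le n}\rho(\T_{u_i})+\frac12\Ex\Delta_n\ge\frac{B(u_j)}{288}+\frac12\Ex\Delta_n .$$
It remains to find $n$ with $\Ex\Delta_n\ge\mu/144$.

If $\mu\ge4$, take $n=j$ and $s=\lfloor\mu/4\rfloor\geq\mu/8$. Let $\pi_i$ be the probability that $M_i$ is the unique maximum of $M_1,\dots,M_j$. Whenever $M_i>\max_{l\le j}M_l-s$, adding $s$ to the edge above $u_i$ makes it the unique maximum. By \eqref{eq:shift}, this event has probability at most $e^{2s}(\pi_i+s\delta_*)$. The average of this bound over $i\le j$ is at most $e^{2s}/j+e^{3s}\delta_*\le1/2$. Thus $\Ex\Delta_j\ge s/2\ge\mu/16$.

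If $\mu<4$, take $n=2$, and let $\pi=\Pr[|M_1-M_2|\ge1/2]$. A unit shift of the edge above $u_1$ gives $1-\pi\le e^2\pi+\delta_*$, so $\pi\ge1/9$. Then $\Ex\Delta_2=\frac12\Ex|M_1-M_2|\ge1/36\ge\mu/144$.
\end{proof}

\subsection{From noise to growth}

The next lemma is the main step. The same constant multiplies $\rho$ on both sides, which lets us apply it path after path.

\begin{lemma}[One path]\label{lem:path}
Let $K=2560$ and $\sigma_0=2^{15}$. Every path $Q$ of every decomposition has a plan with
$$K\sigma_0\,\rho(U_i)+\cost(i)\le K\sigma_0\,\rho(U_{[m]})+2\sigma_0^3\qquad\text{for all }i\in[m].$$
\end{lemma}

\begin{proof}
Write $R_I$ and $\midr_I$ for $R_{U_I}$ and $\midr_{U_I}$. Adding $\one_{e_i}$ to $z$ raises $X_v$ by one on each $U_l$ with $l\ge i$, and leaves it unchanged on each $U_l$ with $l<i$.

A tester is a randomized guess of which edge has been shifted. Formally, a \emph{$t$-tester on $I$} has a finite set of labels $\omega$, each assigned an edge $e(\omega)\in\{e_i:i\in I\}$. It has a fixed positive probability vector $\nu$ on the labels, and a positive probability vector $F(z)$ that depends measurably on $z\in\R^{\mathbf E}$. For all $z$ and $\omega$ we require
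\begin{equation}\label{eq:tester}
0\le\ell_\omega(z):=\ln\frac{F_\omega(z+\one_{e(\omega)})}{F_\omega(z)}\le\sigma_0t,\qquad\sum_\omega\frac{F_\omega(z)^2}{\nu_\omega}\le e^{Dt}.
\end{equation}
Its \emph{gain} is $G_F(z)=\sum_\omega F_\omega(z)\ell_\omega(z)$.

A \emph{certificate} for $(I,\lambda,t)$ is a $t$-tester on $I$ together with a measurable function $\phi$ such that $\Ex|\phi(Z)|<\infty$, $\phi(z+\one_{e_i})=\phi(z)$ for all $z$ and all $i\in[m]$, and
\begin{equation}\label{eq:cert}
\phi(z)\le K\sigma_0R_I(z)+\frac{K\lambda}{\sigma_0}G_F(z)\qquad\text{for all }z .
\end{equation}
Let $W(I,\lambda,t)$ be the supremum of $\Ex\phi(Z)$ over certificates. We verify the hypotheses of Lemma~\ref{lem:dual} with $b_i=K\sigma_0\rho(U_i)$ and with $K\sigma_0\rho(U_{[m]})$ in the role of $\alpha$.

\emph{(W1).} A certificate remains valid when $I$ or $t$ grows. For $i\in I$, a tester with a single label and the function $\phi=K\sigma_0R_{\{i\}}$ form a certificate.

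\emph{(W2).} Let $\lambda=x_1\lambda_1+x_2\lambda_2$, where $x_1,x_2>0$ and $x_1+x_2=1$. Given certificates $(\nu^k,F^k,\phi_k)$ for $(I,\lambda_k,t)$, take the disjoint union of their labels, and multiply $\nu^k$ and $F^k$ by $x_k\lambda_k/\lambda$. This is a $t$-tester with $\lambda G_F=x_1\lambda_1G_{F^1}+x_2\lambda_2G_{F^2}$. So $\phi=x_1\phi_1+x_2\phi_2$ satisfies \eqref{eq:cert}.

\emph{(W3).} Write $c=c(\sigma)$ and $\lambda=\lambda(\sigma)$. Take certificates $(\nu^k,F^k,\phi_k)$ for $(I_k,\lambda,t-2c)$, $k=1,\dots,4$. Put $L=\sigma/\sigma_0\ge1$ and $\eta=\sigma c\le1$. Since $\eta\sigma\le D$, we have $\eta^2\le Dc$. Define
$$\Delta(z)=\midr_{I_4}(z)-\midr_{I_2}(z),\qquad\theta(z)=\frac\eta4\Big(\chi(z)+\operatorname{clip}\frac{\Delta(z)}{2L}\Big).$$
Here clip truncates to $[-1,1]$, and $\chi(z)$ is $1$ if $\phi_3(z)\ge\phi_1(z)$ and $-1$ otherwise. Thus $|\theta|\le\eta/2$. Set
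$$(p_1,p_2,p_3,p_4)=\tfrac14(1-\theta,\ 1,\ 1+\theta,\ 1).$$
On the disjoint union of the four label sets let $F=(p_kF^k)_k$ and $\nu=(\nu^k/4)_k$.

Consider a label of the $k$th tester and the shift by its edge. For $k=2,4$ the factor $p_k$ is constant. For $k=1$ both midranges rise by one and $\chi$ is unchanged, so $p_1$ is unchanged. In these three cases $\ell_\omega$ keeps its old value.

For $k=3$ the shift raises $\Delta$ by one and leaves $\chi$ unchanged. So $\theta$ rises by an amount $\theta^+$ that is the same for all these labels and satisfies
$$0\le\theta^+\le\frac{\eta}{8L}=\frac{\sigma_0c}{8},\qquad\text{with }\theta^+=\frac{\sigma_0c}{8}\text{ if }|\Delta|\le L .$$
Hence $\ell_\omega$ rises by $\ln(1+\theta^+/(1+\theta))$, which lies in $[0,\sigma_0c/4]$. Also $\sum_k4p_k^2=1+\theta^2/2\le e^{Dc}$. These two facts show that $F$ is a $t$-tester on $I$. Using $\ln(1+x)\ge x/2$ on $[0,1]$, its gain satisfies
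\begin{equation}\label{eq:gain}
G_F=\sum_kp_kG_{F^k}+\frac{1+\theta}4\ln\Big(1+\frac{\theta^+}{1+\theta}\Big)\ge\sum_kp_kG_{F^k}+\frac{\theta^+}8 .
\end{equation}

For the range, we have $R_I\ge R_{I_1}$, $R_I\ge R_{I_3}$ and $2R_I\ge R_{I_2}+R_{I_4}+|\Delta|$. Adding these with weights $p_1$, $p_3$ and $1/4$ gives
\begin{equation}\label{eq:range}
R_I\ge\sum_kp_kR_{I_k}+|\Delta|/4 .
\end{equation}
If $|\Delta|\le L$, the last term of \eqref{eq:gain} contributes $K\lambda c/64=40\sigma$ to the right side of \eqref{eq:cert}. Otherwise the last term of \eqref{eq:range} contributes at least $K\sigma/4\ge40\sigma$. In both cases the right side of \eqref{eq:cert} is at least $\sum_kp_k\phi_k+40\sigma$.

Finally, $\theta\chi\ge0$, so $\theta(\phi_3-\phi_1)\ge0$ and $\sum_kp_k\phi_k\ge\frac14\sum_k\phi_k$. Thus $\phi=\frac14\sum_k\phi_k+40\sigma$ completes a certificate for $(I,\lambda,t)$. Taking expectations and suprema gives (W3).

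\emph{(W4).} Only this step uses privacy. Take a $1$-tester, draw $Z$, and then draw $\omega$ from $F(Z)$. Let $M=e^{D+10}$. By \eqref{eq:tester} and Markov's inequality, $\Pr[F_\omega(Z)>M\nu_\omega]\le e^{-10}$. For $x\ge0$, \eqref{eq:shift} gives
\begin{align*}
\Pr[\ell_\omega(Z)\ge x,\ F_\omega(Z)\le M\nu_\omega]
&\le\sum_\omega\Ex\min\big\{e^{-x}F_\omega(Z+\one_{e(\omega)}),\,M\nu_\omega\big\}\\
&\le\sum_\omega\big(e^{2-x}\,\Ex F_\omega(Z)+\delta_*M\nu_\omega\big)=e^{2-x}+e^{-10}.
\end{align*}
Since $0\le\ell_\omega\le\sigma_0$, it follows that
$$\Ex G_F(Z)=\int_0^{\sigma_0}\Pr[\ell_\omega(Z)\ge x]\,dx\le\int_0^\infty\min\{1,e^{2-x}\}\,dx+2\sigma_0e^{-10}<6 .$$
As $6K/\sigma_0<1/2$, taking expectations in \eqref{eq:cert} proves (W4).
\end{proof}

\begin{theorem}[Lower bound for every tree]\label{thm:lower}
For every tree $\T$ and every $D\in[1,\infty]$,
$$\err(\T)=\Omega\big(\Lambda_D(\T)+\min\{D,\log(1/\gamma)\}\big)/\epsilon .$$
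Moreover, every decomposition of $\T$ satisfies $A=O(\epsilon\cdot\err(\T)+H)$.
\end{theorem}

\begin{proof}
Let $D<\infty$, and take an algorithm with error $\alpha$. Let $H(Q)$ be the largest number of paths in a chain that starts with $Q$ and in which each path hangs from the previous one. We claim that
\begin{equation}\label{eq:ind}
A(Q)\le K\sigma_0\,\rho(U_{[m]})+2\sigma_0^3H(Q).
\end{equation}
If $Q'$ hangs at $i$, the subtree below the first edge of $Q'$ lies in $U_i$. By induction, $a_i\le K\sigma_0\rho(U_i)+2\sigma_0^3(H(Q)-1)$. Inserting the plan of Lemma~\ref{lem:path} into \eqref{eq:A} proves \eqref{eq:ind}.

Since $\rho(\mathbf V)\le6\epsilon\alpha$, we obtain $A=O(\epsilon\alpha+H)$. Lemma~\ref{lem:branch} gives $B=O(\epsilon\alpha)$, and the rank decomposition has $H\le1+2B$. Together with the first claim of Lemma~\ref{lem:noise}, this proves the theorem for finite $D$.

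An $\epsilon$-DP algorithm is $(\epsilon,\delta)$-DP for every $\delta>0$, so for $D=\infty$ it suffices to show that $A$ and $B$ equal their values at all large finite $D$. The ranks and $B$ do not depend on $D$ once $D\ge\ln V$. Only scales up to $V^2$ matter for $A$, so there are finitely many candidate plans. Since $c(\sigma)$ increases to $1/\sigma$ as $D\to\infty$, the same candidates are feasible for all large $D$ as for $D=\infty$.
\end{proof}

\section{Explicit Error Bounds in Trees}

Theorems~\ref{thm:upper} and~\ref{thm:lower} reduce questions about the optimal error to questions about $\Lambda_D$. We first treat the setting of \citet{FL22}, where only $V$ and $h$ are given.

\begin{theorem}[Depth bounded trees]\label{thm:depth}
Let $1\le h<V$ and $g=\log(2+h/\log V)$. The maximum of $\err(\T)$ over trees with $V$ vertices and depth at most $h$ is
$$\Theta\Big(\min\{hD,\log V\}\sqrt{g\min\{g,D\}}+\min\{D,\log(1/\gamma)\}\Big)\Big/\epsilon .$$
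For $\delta=0$ this is $\Theta\big(\log V\cdot\log(2+h/\log V)+\log(1/\gamma)\big)/\epsilon$.
\end{theorem}

\begin{proof}
The term involving $\gamma$ is covered by Theorems~\ref{thm:upper} and~\ref{thm:lower}. Write $\psi(d)=\sqrt{d\min\{d,D\}}$. From the definition of $c$, we have $c(\psi(d))\le1/d$, and $c(\sigma)\le1/d$ implies $\sigma\ge\psi(d)/2$.

\emph{Upper bound.} Induction gives $|\T_u|\ge e^{B(u)}$, and each level adds at most $D$ to $B$. So $B\le\min\{hD,\ln V\}$ and $H=O(\log V)$.

To bound $A$, give position $i$ of a path the mass
$$\pi_i=\frac{|U_i|}{2|U_{[m]}|}+\frac1{2i(i+1)} .$$
The total mass is at most one. Build a search tree by repeatedly choosing a weighted median, as in \citet{Meh75}. The mass of a subtree at least halves at each level, so the depth $d_i$ of $i$ is at most $1+\log(1/\pi_i)$. In particular,
$$d_i\le2+\log(|U_{[m]}|/|U_i|),\qquad d_i\le3+2\log i\le3i .$$
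Let $d_0=\lceil4g\rceil$. Use the scale $\lceil\psi(2d_0)\rceil$ at depths up to $d_0$, and the scale $4d^2$ at each depth $d>d_0$. Each of these two ranges has total charge at most $1/2$ along a branch, so this is a plan.

If $d_i>d_0$, the second range contributes at most $4d_i^3=O(2^{d_i/4})$ to $\cost(i)$. This is $O(i\,2^{-g})$, because $2^{d_i/2}=O(i)$ and $d_i\ge4g$. Hence in all cases
$$\cost(i)=O\big(\psi(g)\,d_i+i\,2^{-g}\big).$$
Along a route the positions sum to at most $h$, and the terms $\log(|U_{[m]}|/|U_i|)$ telescope to at most $\log V$. So the depths sum to at most $\min\{3h,2H+\log V\}$. Also $h2^{-g}\le\min\{h,\log V\}$. Therefore $A=O(\min\{h,\log V\}\psi(g))$, and Theorem~\ref{thm:upper} applies.

\emph{Lower bound.} Let $\alpha$ be the maximum in the statement. Adding leaves at the root cannot decrease $\err$, since their weights can be fixed. So trees with at most $V$ vertices suffice. We may assume $V\ge4$, because $\Lambda_D\ge1$ always.

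First take the complete $b$-ary tree of depth $k$, where $k=\min\{h,\lfloor\frac12\log V\rfloor\}$ and $b=\lfloor V^{1/(2k)}\rfloor\ge2$. It has at most $2\sqrt V\le V$ vertices, and $B=k\min\{D,\ln b\}$ with $\ln b\ge(\ln V)/(4k)$. Theorem~\ref{thm:lower} gives
\begin{equation}\label{eq:bary}
\epsilon\alpha=\Omega(\min\{hD,\log V\}).
\end{equation}
If $h<2\log V$, then $g\le2$ and we are done.

Otherwise let $d=\lfloor\log(h/\log V)\rfloor=\Theta(g)$ and $k=\lfloor(\log V)/d\rfloor\ge1$. Let $\T^{(0)}$ be a single vertex. Form $\T^{(r)}$ from a downward path with $2^d-1$ edges by making each $v_i$ the root of a copy of $\T^{(r-1)}$. The tree $\T^{(k)}$ has at most $2^{dk}\le V$ vertices and depth at most $k2^d\le h$. The paths used to build it form a decomposition with $H=k$.

Any plan on $2^d-1$ positions has a node of depth $d$. By Jensen's inequality, the mean scale $\bar\sigma$ on the branch to this node has $c(\bar\sigma)\le1/d$. So this node has cost at least $d\psi(d)/2$. All positions of a path have the same value $a_i$, and hence $A\ge kd\psi(d)/2=\Omega(\psi(g)\log V)$. On the other hand, $A=O(\epsilon\alpha+k)$ by Theorem~\ref{thm:lower}, and $k\le\log V=O(\epsilon\alpha)$ by \eqref{eq:bary}. Thus $\epsilon\alpha=\Omega(\psi(g)\log V)$.
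\end{proof}

We close with the formula for pure DP. Let $\gamma_2(\T)$ be the minimum of $\max_v\|x_v\|_2$ over families of Euclidean vectors $(x_v)_{v\in\mathbf V}$ and $(y_e)_{e\in\mathbf E}$ with $\|y_e\|_2\le1$ and $\langle x_v,y_e\rangle=X_v(\one_e)$. This is the factorization norm~\citep{MNT20} of the matrix that records which edges lie above which vertices.

\begin{theorem}[Pure differential privacy]\label{thm:gamma}
Every tree satisfies $\Lambda_\infty(\T)=\Theta(\gamma_2(\T)^2+\log V)$. Consequently, for $\delta=0$,
$$\err(\T)=\Theta\big(\gamma_2(\T)^2+\log(V/\gamma)\big)/\epsilon .$$
\end{theorem}

\begin{proof}
Here $c(\sigma)=1/\sigma$ and $\lambda(\sigma)=\sigma^2$. There is one region, so \eqref{eq:kraft} gives $(V-1)e^{-4\Lambda_\infty}\le1$. As $\Lambda_\infty\ge1$, we get $\log V=O(\Lambda_\infty)$.

Next use one coordinate for each node $x$ of each optimal plan. Give $y_e$ the entry $\sigma_x^{-1/2}$ if $e$ occurs in $q_x$. Give $x_v$ the entry $\sigma_x^{1/2}$ if $q_x$ occurs when $X_v$ is expanded by \eqref{eq:prefix} along the route of $v$. All other entries are zero. Then $\langle x_v,y_e\rangle=X_v(\one_e)$, $\|y_e\|_2^2\le1$ and $\|x_v\|_2^2\le A$. Thus $\gamma_2(\T)^2\le A$.

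For the converse, fix optimal vectors. The variance of a random vector $x$ is $\Ex\|x-\Ex x\|_2^2$. Let $\rho_1(U)\le\gamma_2(\T)^2$ be the largest variance of a distribution on $\{x_v:v\in U\}$. For an interval $I$ of a path, let $\rho_2(I)\le1$ be the largest variance of a distribution on $\{y_{e_i}:i\in I\}$. Put
$$W(I,\lambda,t)=2^{16}\rho_1(U_I)+\lambda\rho_2(I)/2 .$$
Conditions (W1), (W2) and (W4) hold with $b_i=2^{16}\rho_1(U_i)$ and $\alpha=2^{16}\rho_1(U_{[m]})$.

For (W3), let $\bar x_k$ and $\bar y_k$ be the means of maximizing distributions for $I_k$. Mixing the four distributions uniformly gives
$$\rho_1(U_I)\ge\frac14\sum_k\rho_1(U_{I_k})+\frac{\|\bar x_4-\bar x_2\|_2^2}8,\qquad
\rho_2(I)\ge\frac14\sum_k\rho_2(I_k)+\frac{\|\bar y_3-\bar y_1\|_2^2}8 .$$
We have $\langle\bar x_k,\bar y_l\rangle=1$ for $l<k$ and $\langle\bar x_k,\bar y_l\rangle=0$ for $l>k$. So $\langle\bar x_4-\bar x_2,\bar y_3-\bar y_1\rangle=1$, and the product of the two norms is at least one. By the inequality of arithmetic and geometric means,
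$$\frac18\Big(2^{16}\|\bar x_4-\bar x_2\|_2^2+\frac{\sigma^2}2\|\bar y_3-\bar y_1\|_2^2\Big)\ge\frac{64\sigma}{\sqrt2}>40\sigma ,$$
which proves (W3).

Lemma~\ref{lem:dual} with $\sigma_0=8$, followed by the induction used for \eqref{eq:ind}, gives $A\le2^{16}\gamma_2(\T)^2+2^{10}H$. Since $B\le\ln V$ and $H\le1+2B$, we conclude that $\Lambda_\infty(\T)=O(\gamma_2(\T)^2+\log V)$.
\end{proof}

\section{Conclusion}

We determined, up to a universal constant factor, the smallest error with which all distances of a given tree can be released privately, and gave one efficient algorithm that attains it on every tree. For depth $h$ and pure DP, the bound $O(\log^{1.5}V\cdot\log^{1.5}h)/\epsilon$ of \citet{FL22} becomes $\Theta(\log V\cdot\log(2+h/\log V))/\epsilon$. The constants are large and we have not optimized them. The lower bounds assume $\epsilon\le1$ and $\delta\le e^{-23}\epsilon$. For larger $\delta$ the upper bounds remain valid with $D=1$, but we do not claim that they are tight.

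\end{document}
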